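# A Threshold for Spurious Likelihood Maxima in Spline-Sieve Spectrum Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spectral density can be estimated by maximizing the exact Gaussian likelihood of one record of length $n$ over nonnegative combinations of $Q$ B-splines. We determine how large $Q$ can be before spurious maxima appear. For a continuous positive periodic spectrum, equally spaced periodic splines of degree $r\ge2$, and $Q\to\infty$, the critical order is $n/(\log n)^r$. Below it, with probability tending to one, exactly one stationary point has coefficients at most $\exp(c(n/Q)^{1/r})$. Above it, up to $Q=n/(\log n)^{3/2}$, there are at least $n^{1/10}$ local maxima with polylogarithmic coefficients. For $Q\le cn^{1/(r+1)}$, the EM algorithm started from a flat spectrum finds the unique global maximum.

**Keywords:** Spectrum estimation, sieves, splines, Toeplitz matrices, local maxima, EM algorithm.

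## 1. INTRODUCTION

A classifier for stationary Gaussian data can be built by estimating each spectral density from a training record and inserting the estimates in the likelihood ratio. Schmid and O'Sullivan [7] analyze such a system, using the spline sieve of Moulin, O'Sullivan, and Snyder [4]. Their analysis treats the restricted maximum likelihood (ML) estimate as unique. Their expectation-maximization (EM) algorithm, however, is only guaranteed to approach stationary points of a likelihood that is not concave. This paper asks how many splines can be used before unintended stationary points appear.

Multimodality of Gaussian likelihoods has long been observed [9]. For linear covariance models, Zwiernik, Uhler, and Richards [12] find a region of concavity that contains the ML estimate when the number of independent records is sufficiently large compared with the dimension. For Toeplitz models, Busbib and Wiesel [2] prove that the stationary point is unique when the sample covariance is close to the true one. Both results require a sample covariance of full rank. Here it has rank one.

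For splines of degree $r\ge2$, we show that the threshold is

$$Q\asymp n/(\log n)^r .$$

Informally, the cause is a band of $W$ Fourier frequencies around a knot on which the data happen to be small. Such a band has probability $e^{-\Theta(W)}$, and it supports a local maximum that vanishes at the knot once $W^r$ exceeds a multiple of $n/Q$. The proofs show that no likelier mechanism exists. The uniqueness statement concerns coefficients below a bound that grows faster than a power of $n$ as soon as $Q$ is of smaller order than the threshold. Stationary points beyond that bound are not excluded.

In Section 2, we state the problem and collect some estimates. In Section 3, we construct the consistent stationary point. Section 4 proves uniqueness below the threshold, and Section 5 produces spurious maxima above it. The EM algorithm is treated in Section 6, and Section 7 gives a summary.

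## 2. PROBLEM STATEMENT

Let $f$ be continuous and positive with period one. Let $K(g)$ be the $n\times n$ Toeplitz matrix of Fourier coefficients of $g$. The record $S$ is circular complex Gaussian with mean zero and covariance $K(f)$.

Fix $r\ge2$. Let $\psi_1,\dots,\psi_Q$ be the periodic B-splines of degree $r$ with knots $k/Q$, normalized to sum to one. The sieve consists of the nonzero functions $g=\sum a_k\psi_k$ with $a_k\ge0$. The loglikelihood is

$$l(g)=-S^\dagger K(g)^{-1}S-\log\det K(g).$$

A point is *stationary* if $\partial l/\partial a_k\le0$ for every $k$, with equality when $a_k>0$.

Put $m=n/Q$. Throughout, $Q\to\infty$, $m\ge(\log n)^{3/2}$, and $n$ is large. Positive constants $c,C$ depend on $f$, $r$, and constants already fixed. A quantity is *negligible* if it is $O(e^{-cm^{3/4}})$. It remains so after multiplication by $n^Ce^{C\sqrt m}$.

### 2.1. Frequency representation

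Rescale frequency by $n$. Functions then live on a circle of length $n$, which the knots divide into *cells* $I$ of length $m$. Write $\|y\|$ for the $L^2(dx)$ norm, and put

$$\|y\|_g^2=\int g|y|^2,\qquad \|y\|_*^2=\max_I\frac1m\int_I|y|^2,$$

$$[\phi]_I=\sup_I|\phi|+\operatorname{Var}_I\phi,\qquad [\phi]^2=m\sum_I[\phi]_I^2 .$$

On a cell, the supremum of a real spline $h$ is comparable to the largest modulus of a coefficient present there. In particular $[h]\asymp\|h\|$.

Identify $v\in\mathbb C^n$ with $n^{-1/2}\sum_{t=0}^{n-1}v_te^{2\pi itx/n}$. The *time support* of a function is the set of $t/n$ at which its Fourier coefficient is nonzero. Thus $\mathbb C^n$ is the space $\mathcal P$ of functions with time support in $[0,1)$. If $P$ is the projection onto $\mathcal P$, then $K(g)v=P(gv)$. Define

$$p=K(g)^{-1}S,\qquad \mathcal K_g(x)=\max_{v\in\mathcal P}|v(x)|^2/\|v\|_g^2 .$$

The second function is the diagonal of the Christoffel–Darboux kernel [8]. It satisfies $\operatorname{tr}K(g)^{-1}K(h)=\int h\mathcal K_g$, so $\int g\mathcal K_g=n$, and the derivative of $l$ in direction $h$ is

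$$l'(g;h)=\int h\,(|p|^2-\mathcal K_g).$$

We write $e_k=a_k\int\psi_k|p|^2$ and $d_k=a_k\int\psi_k\mathcal K_g$. At a stationary point, $e_k=d_k$ and $\|p\|_g^2=n$.

### 2.2. Auxiliary estimates

For large $\delta w$, let $\eta_{\delta,w}$ be the probability density proportional to $\operatorname{sinc}^{2s}(\delta x/s)$, where $s=\lfloor\delta w\rfloor$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. It is periodized when used on the circle. Its time support lies in $[-\delta,\delta]$, and its mass outside $[-X,X]$ is at most $e^{-\delta w}(w/X)^2$ for $X\ge w$.

For an interval $B$ of length $W$, let $\chi_B$ be the convolution of $\eta_{1/4,W/12}$ with the indicator of the middle two thirds of $B$. Then $0\le\chi_B\le1$, $\chi_B\ge1/2$ on the middle third, and $\chi_B\le e^{-W/48}$ off $B$. If $P'$ projects onto times in $[1/4,3/4)$, then $\chi_BP'y\in\mathcal P$ for every $y$.

From now on, $\delta=m^{-1/10}$, $w=\delta m$, and $\eta=\eta_{\delta,w}$. The *edge part* $y_e$ of $y$ is its component with times within $\delta$ of $\{0,1\}$, and $y_i=y-y_e$.

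**Lemma 1.**

(a) Suppose $v$ has time support in an interval of length $\gamma\le1$ and vanishes to order $s\ge C(1+\gamma|B|)$ at a point of an interval $B$. Then $|v|\le e^{-s}\|v\|$ on $B$.

(b) If $\int_B|y|^2\le Cw$ whenever $|B|=w$, then $\|(\phi-\eta*\phi)y\|^2\le C\delta[\phi]^2$. If also $y\in\mathcal P$ and $\|y_e\|_*^2\le C\delta$, then $\|(1-P)(\phi y)\|^2\le C\delta[\phi]^2$.

(c) There are a set $\Lambda$, at distance at least $1/10$ from the knots, and a kernel $\varphi$ with $|\varphi|+|\varphi'|\le C_N(1+|x|)^{-N}$ for every $N$, such that for $v\in\mathcal P$,

$$v=\varphi*(1_\Lambda v),\qquad \int_\Lambda|v|^2=\tfrac12\|v\|^2,\qquad \mathcal K_g\le|\varphi|^2*(1_\Lambda/g).$$

Also $1/(F_n*g)\le\mathcal K_g\le F_n*(1/g)$, where $F_n$ is the Fejér kernel.

(d) Let all coefficients of $g$ be at most $e^{\sqrt m}$. If $a_k\ge1$ and $g\le Ca_k$ on some cell in the support of $\psi_k$, then $d_k\ge cm$. If $\|K(g)^{-1}\|\le e^{\sqrt m}$, then $d_k\le Cm$.

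*Proof.* (a) After demodulation, $|v^{(s)}|\le2(2\pi\gamma)^s\|v\|$. Apply Taylor's formula.

(b) Divide the cells into intervals of length about $w$. On each, $|\phi-\eta*\phi|$ is at most the oscillation of $\phi$ over the $w$-neighborhood, plus $2e^{-\delta w}\sup|\phi|$. The squared oscillations sum to at most $C\sum[\phi]_I^2$. For the second claim, apply the first to $y_i$ and note that $(\eta*\phi)y_i\in\mathcal P$.

(c) Let $h_0=m/\lceil2m\rceil$ and $\Lambda=\{x:\operatorname{dist}(x,h_0\mathbb Z)\ge h_0/4\}$. Then $1_\Lambda-\frac12$ has no times in $(-2,2)$. Take for $\varphi$ a periodized Schwartz function whose transform equals $2$ on $[0,1]$ and vanishes off $[-\frac12,\frac32]$. The upper bounds on $\mathcal K_g$ follow from Cauchy–Schwarz, with $\varphi$ or the Dirichlet kernel. For the lower bound, test with the Dirichlet kernel.

(d) Test with $\chi_I$ times the reproducing kernel of $P'$. This gives $\mathcal K_g\ge c/a_k$ on the middle third of the cell $I$. For the upper bound, the eigenvalues of $a_kK(g)^{-1}K(\psi_k)$ are at most one, and by (a) all but $Cm$ of them are negligible. ∎

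We use the standard bound $\Pr(|X-\mathbb EX|>t)\le2\exp(-c\min(t,t^2/\mathbb EX))$ for $X=\|AS\|^2$ with $\|A\|\le1$, and the following nonlinear version.

**Lemma 2.** Let $\mathcal G=-\mathcal G$ be a Borel set of data, and let $Y:\mathcal G\to L^2$ be odd and $C$-Lipschitz. If $\|A\|\le1$ and $\|A\|_{HS}^2\le t$, then $\Pr(S\in\mathcal G,\ \|AY\|^2>C't)\le e^{-t}$.

*Proof.* Extend $Y$ by Kirszbraun's theorem and take the odd part, which has mean zero. The Gaussian Poincaré inequality gives $\mathbb E\|AY\|^2\le Ct$. Apply Gaussian concentration [1] to the Lipschitz function $\|AY\|$. ∎

## 3. THE CONSISTENT STATIONARY POINT

### 3.1. Construction

Let $f_k$ be the value of $f$ at the left end of the support of $\psi_k$, and let $D=\operatorname{diag}(f_k)$. The Gram matrix $G_{jk}=m^{-1}\int\psi_j\psi_k$ is circulant with the positive symbol $\sum_{j\in\mathbb Z}\operatorname{sinc}^{2r+2}(\xi+j)$. Hence $G^{-1}$ is bounded on $\ell^2$ and $\ell^\infty$, uniformly in $Q$.

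**Proposition 1.** Let $\log n\le J\le m^{3/4}$. With probability at least $1-e^{-J}$, there is a stationary point $\hat g$ with coefficients $\hat a_k=f_k+o(1)$, uniformly in $k$, and with the following properties. Put

$$\hat p=K(\hat g)^{-1}S,\qquad \sigma=\hat g|\hat p|^2,\qquad \nu=\hat g\mathcal K_{\hat g},\qquad \hat u=\hat g\hat p-S\perp\mathcal P.$$

(i) Uniformly, $\nu=1+o(1)$, and $|\int_I\phi(\sigma-1)|\le o(m)[\phi]_I$ on every cell.

(ii) $\int_B|\hat p|^2\le C(|B|+J)$ on every interval.

(iii) $\|\hat p_e\|_*^2$, $\|\hat u\|_*^2$, and $\|\hat u_e\|_*^2$ are at most $C\delta$.

(iv) For every set $H$ of cells there are $y_H\in\mathcal P$ and $y_H'\perp\mathcal P$, with squared norms at most $C\delta m|H|$, such that $\hat p_e-y_H$ and $\hat u_e-y'_H$ are negligible on $H$.

(v) The Hessian of $l$ at $\hat g$ is $-m(D^{-1}GD^{-1}+o(1))$ in operator norm.

*Proof.* Let $\mathcal G$ be the symmetric event that $\|S_e\|_*^2\le C\delta$ and that

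$$\int_B(|S|^2-f)=o(|B|)+O(w)\qquad\text{for all intervals with }|B|\le m .$$

A union bound over integer endpoints gives $\Pr(\mathcal G^c)\le e^{-cm^{4/5}}$. On $\mathcal G$, integration by parts gives $|\int_I\phi(|S|^2-f)|\le o(m)[\phi]_I$.

*A contraction.* We seek $p$ in the form $S/g+q$. Fix a small $\epsilon$, and consider pairs $(a,q)$ with $\max|a_k-f_k|\le\epsilon$ and $\|q\|_*\le\epsilon$. Put

$$\Gamma_k=\int\psi_k(|S/g+q|^2-\mathcal K_g),\qquad a^+=a+m^{-1}DG^{-1}D\,\Gamma .$$

Let $q^+$ be the unique solution of

$$P(fq^+)=P((f-g)q),\qquad (1-P)(q^++S/g)=0 .$$

If $(a^+,q^+)=(a,q)$, then $p=S/g+q$ and $\nabla l=0$.

Write $K=K(g)$. For real splines $h_1,h_2$ we claim that

$$\operatorname{tr}K^{-1}K(h_1)K^{-1}K(h_2)=\int h_1h_2/g^2+o(1)\|h_1\|\|h_2\|. \tag{1}$$

Indeed, Fourier expansion gives $\|(1-P)\phi P\|_{HS}^2\le\|\phi\|\|\phi'\|$, which is at most $C\|h\|^2/m$ for $\phi=h/g$. Also $K^{-1}K(h)=K(h/g)+K^{-1}Pg(1-P)(h/g)P$, and $\|K(\phi)\|_{HS}\le\|\phi\|$. Multiplying two such expansions proves (1).

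By (1) and the definition of $\mathcal G$, the derivative of $\Gamma$ in $a$ is $-m(D^{-1}GD^{-1}+O(\epsilon))$. Therefore differences between two triples $(a,q,S)$ with $S\in\mathcal G$ satisfy

$$\sqrt m|\Delta a^+|\le C\epsilon\sqrt m|\Delta a|+C\|\Delta q\|+C\|\Delta S\|,$$

$$\|\Delta q^+\|\le C\epsilon(\sqrt m|\Delta a|+\|\Delta q\|)+C\|\Delta S\|.$$

The second line uses Lemma 1(b) for $(1-P)(S\,\Delta(1/g))$.

Project $a^+$ onto the box of allowed coefficients, and project $q^+$ onto the allowed ball in each cell. For small $\epsilon$, the resulting map is a contraction in the norm $\sqrt m|a|+C'\|q\|$ with $C'$ large. Its fixed point is Lipschitz in $S$ in this norm. Moreover $a$ is even in $S$, while $q$ and $q^+$ are odd.

*The projections are inactive.* Take a partition of unity $\Theta_i+\Theta_e+\Theta_o$ in time, smooth at scale $\delta$. Its terms are supported inside $[0,1)$, within $\delta$ of $\{0,1\}$, and outside $[0,1)$, respectively. Off the origin their convolution kernels are bounded by $C|x|^{-1}(1+\delta|x|)^{-2}$.

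By Lemma 2, $\|\Theta_eq^+\|_*^2\le C\delta$ except with probability $Qe^{-\delta m}$. Since $\Theta_oS=0$ and $1/g$ has Lipschitz constant $C/m$,

$$\|\Theta_oq^+\|_*=\|(\Theta_og^{-1}-g^{-1}\Theta_o)S\|_*\le C/(\delta m).$$

Finally, $\Theta_i(fq^+)=\Theta_i((f-g)q)$. In the norm $\|\cdot\|_*$, the operator $\Theta_i$ is bounded and its commutator with $f$ is $o(1)$. To see this, use the $L^2$ bound on adjacent cells, where $f$ varies by $o(1)$, and the kernel bound on the other cells. As $\|q\|_*\le\|q^+\|_*$, we obtain

$$\|q^+\|_*\le C\sqrt\delta+C\epsilon\|q^+\|_* .$$

Thus $q=q^+$ and $\|q\|_*^2\le C\delta$.

The Fejér bounds give $\mathcal K_g=1/g+o(1)$, so $\Gamma_k=\int\psi_k(f-g)/g^2+o(m)$. With $t=\max|a_k-f_k|$, it follows that

$$t\le\max|a_k^+-f_k|\le Ct^2+o(1).$$

Hence $t=o(1)$ and $a=a^+$.

*The listed properties.* Part (i) and the bound on $\hat u=\hat gq$ follow from $\hat p=S/\hat g+q$. Both $\hat p$ and $\hat u$ are odd and Lipschitz on a symmetric set. Lemma 2 and union bounds give (ii) and the rest of (iii).

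Each edge part consists of two pieces, each in a time band of length $\delta$. Within such a band, let $V_H$ be the orthogonal complement of the functions that vanish to order $\lceil C\delta m\rceil$ at the centers of the cells of $H$. It is deterministic and has dimension at most $C\delta m|H|$. Define $y_H$ and $y_H'$ by projecting onto these spaces. Lemma 1(a), Lemma 2, and a union bound over $H$ give (iv).

The second derivative of $l$ in direction $h$ is the trace (1), with $h_1=h_2=h$, minus $2\langle K^{-1}P(h\hat p),h\hat p\rangle$. The inner product equals $\int h^2|\hat p|^2/\hat g$ minus the squared $\|\cdot\|_{\hat g}$-distance from $h\hat p/\hat g$ to $\mathcal P$. That squared distance is $o(\|h\|^2)$ by Lemma 1(b). This proves (v). ∎

### 3.2. Comparison with other splines

Fix $0<c_0<\frac12\min f$. For a set $Z$ of knots, let $U$ be the union of the cells adjacent to $Z$. Let $g_Z$ be the sum of those terms $\hat a_k\psi_k$ that vanish on $Z$. Call $(g,Z)$ *admissible* if the coefficients of $g$ are at most $e^{\sqrt m}$, $g\ge c_0$ off $U$, and $g\ge c_0g_Z$ everywhere. Put

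$$\tilde g=\max(g,c_0),\qquad \rho=\hat g/\tilde g,\qquad \mathcal D=|Z|+\sum_k\min(1,|a_k-\hat a_k|)^2 .$$

**Proposition 2.** On the event of Proposition 1, each admissible pair has a $v\in\mathcal P$ that is negligible on $U$ and satisfies

$$\int_{U^c}g|v-\rho\hat p|^2\le Cm^{19/20}\mathcal D. \tag{2}$$

If also $l'(g;g_Z-g)\le0$, then

$$m\mathcal D\le C\big(m|Z|+\|p-v\|_g^2\big). \tag{3}$$

*Proof.* Let $\Omega=U\cup\{g>m^{1/20}\}$, and let $H$ be the set of cells meeting $\Omega$. Then $|H|\le C\mathcal D$. Let $\rho_0$ be zero within distance $w$ of $\Omega$ and equal to $\rho$ elsewhere. It is bounded and has boundedly many monotone pieces on each cell, so $[\rho_0-1]^2\le Cm\mathcal D$. Define

$$v=(\eta*\rho_0)\hat p_i+\hat p_e-y_H\in\mathcal P .$$

This function is negligible on $\Omega$, and

$$v-\rho_0\hat p=(\eta*\rho_0-\rho_0)\hat p_i+(1-\rho_0)\hat p_e-y_H .$$

By Lemma 1(b) and Proposition 1, the right side has squared norm at most $C\delta m\mathcal D$. The same bound holds for $(\rho-\rho_0)\hat p$ off $\Omega$, where $g\le m^{1/20}$. On $\Omega\setminus U$ we have $g\rho^2|\hat p|^2\le Cm^{-1/20}\sigma$. This proves (2).

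Now let $h=g_Z-g$, so that $|h|\le Cg$, and let $R^2=\|p-v\|_g^2+m^{19/20}\mathcal D$. Outside $C|Z|$ cells, $h=\hat g-g$ and $h\rho^2|\hat p|^2=\rho(\rho-1)\sigma$. Also $\int_{U^c}h^2\rho^2|\hat p|^2/g\le Cm\mathcal D$. Expanding $p$ around $\rho\hat p1_{U^c}$ gives

$$\int h|p|^2\ge\int\rho(\rho-1)\sigma-C\big(m|Z|+R\sqrt{m\mathcal D}+R^2\big). \tag{4}$$

Since $\mathcal K_{\tilde g}\le\min(\mathcal K_g,1/c_0)$ and $g_Z\le Cg$,

$$\int g_Z(\mathcal K_g-\mathcal K_{\tilde g})\le C\int g(\mathcal K_g-\mathcal K_{\tilde g})=C\int(\tilde g-g)\mathcal K_{\tilde g}\le Cm|Z| .$$

Cauchy–Schwarz gives $K(\hat g)K(\tilde g)^{-1}K(\hat g)\preceq K(\hat g^2/\tilde g)$. Multiplying by $K(\hat g)^{-1}$ and taking traces yields $\int\hat g\mathcal K_{\tilde g}\le\int\rho\nu$. As $g_Z\le\hat g$ and $\int\nu=n$,

$$\int h\mathcal K_g\le\int(\rho-1)\nu+Cm|Z|. \tag{5}$$

The main terms of (4) and (5) differ by

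$$\int(\rho-1)^2\sigma+\int(\rho-1)(\sigma-\nu).$$

Let $s$ be the sum of $(\hat a_k-a_k)\psi_k$ over those $k$ with $|a_k-\hat a_k|\le1$. Stationarity of $\hat g$ gives $\int(s/\hat g)(\sigma-\nu)=0$. On a cell where all coefficient differences are below a small constant, $\rho-1-s/\hat g=(\rho-1)^2/\rho$. Hence

$$\sum_I\big([\rho-1-s/\hat g]_I+[(\rho-1)^2]_I\big)\le C\mathcal D .$$

By Proposition 1(i), the difference of the main terms is $\int(\rho-1)^2+o(m)\mathcal D$. On a fixed fraction of each cell in the support of $\psi_k$, we have $|g-\hat g|\ge c|a_k-\hat a_k|$. Therefore $\int(\rho-1)^2\ge cm(\mathcal D-|Z|)$. Combining this with $l'(g;h)\le0$ proves (3). ∎

We record one more bound. The function $a_k\psi_k\rho^2$ is at most $C\min(1/c_0,1/(a_k\psi_k))$, and $\psi_k$ vanishes to order $r$ at the ends of its support. Proposition 1(i) therefore gives

$$\int a_k\psi_k\rho^2|\hat p|^2\le Cm\,(c_0^{1-r}/a_k)^{1/r}+o(m), \tag{6}$$

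with $C$ independent of $c_0$.

## 4. UNIQUENESS BELOW THE THRESHOLD

**Theorem 1.** There are $c,C>0$, depending only on $f$ and $r\ge2$, such that the following holds if $Q\to\infty$, $Q\le n/(C(\log n)^r)$, and $n$ is large. With probability at least $1-\exp(-cm^{1/r})$, exactly one stationary point has all coefficients at most $A_n=\exp(cm^{1/r})$. This point $\hat g$ is a strict local maximizer, and $\sup|\hat g-f|=o(1)$.

*Proof.* Let $J=\lfloor\epsilon m^{1/r}\rfloor$, with a small $\epsilon$ chosen at the end. The hypothesis makes $J/\log n$ as large as needed. We work on the event of Proposition 1. Let $g$ be stationary with coefficients at most $e^{J/48}$.

*A lower bound on $p$.* Consider the intervals $B$ of integer length $W\in[J,m/2]$ that end at a knot. Except with probability $e^{-cJ}$, all of them satisfy $X:=\|P'(\chi_BS)\|^2\ge cW$. Test the equation $P(gp)=S$ with $\chi_BP'(\chi_BS)$, and use $\|p\|_g^2=n\le e^{J/48}$. This gives

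$$\sqrt X\le\sup_Bg\cdot\Big(\int_B|p|^2\Big)^{1/2}+1. \tag{7}$$

For a knot $z$, let $b_z=g(z)$. Let $\alpha_z$ be the smaller coefficient of the two B-splines whose supports end at $z$, and put $\beta_z=\alpha_z/m^r$. On $T_z=\{|x-z|\le m/2\}$ we have $g\ge c(b_z+\beta_z|x-z|^r)$. The reverse inequality, with another constant, holds on one side of $z$. So (7) implies

$$\pi_z:=\int_{T_z}|p|^2\ge\frac{cW}{(b_z+\beta_zW^r)^2},\qquad J\le W\le m/2 .$$

Call $z$ *wide* if $b_z\ge\beta_zJ^r$, and then set $t_z=\min(m/2,(b_z/\beta_z)^{1/r})/b_z$. Otherwise call $z$ *narrow* and set $t_z=1/\beta_z$. In both cases $t_z\le m/b_z$, and $\int_{\Lambda\cap T_z}1/g\le Ct_z$ because $r\ge2$. The preceding display gives

$$\pi_z\ge ct_z/b_z\ge ct_z^2/m\quad\text{(wide)},\qquad \pi_z\ge cJ^{1-2r}t_z^2\quad\text{(narrow)}. \tag{8}$$

*Low values occur only in narrow dips.* Apply stationarity to a B-spline that is positive at $z$, and use Lemma 1(c). This gives

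$$\pi_z\le C\max_{|z'-z|\le rm}t_{z'}+Cm^{-3}\max_{z'}t_{z'}. \tag{9}$$

Put $M=m+J^{2r-1}\le m^2$. At a knot maximizing $t_z$, (8) and (9) give $t_z\le CM$. Thus $\pi_z\le CM$ at every knot, and the last term of (9) is at most one.

Call $z$ *steep* if $\alpha_z\ge b_z$. The other knots within distance $rm$ then have $b_{z'}\ge c\alpha_z$, so $t_{z'}\le Cm/\alpha_z\le Ct_z$. Hence $\pi_z\le Ct_z+1$. By (8), a steep wide knot has $b_z\ge c$. A steep narrow knot has

$$\beta_z\ge cJ^{1-2r},\qquad \alpha_z\ge cm^{r-2+1/r}\to\infty. \tag{10}$$

In either case $\alpha_z\ge c$.

Among the knots that are not steep, take one with least $b_z$. If a steep knot lies within $rm$ of it, then $b_z\ge c$. Otherwise (8) and (9) give $cm/b_z^2\le Cm/b_z+1$, and again $b_z\ge c$.

Consequently there is a $c_1>0$, independent of $\epsilon$, such that every knot in $Z=\{z:b_z<c_1\}$ satisfies (10). The pair $(g,Z)$ is admissible for a suitable $c_0$. Stationarity gives $l'(g;g_Z-g)\le0$.

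*Narrow dips do not occur.* Take $v$ from Proposition 2. Since $P(gp)=P(\hat g\hat p)$,

$$\|p-v\|_g^2=\langle\hat g\hat p-gv,\,p-v\rangle .$$

Off $U$ we use (2). On $U$, the function $v$ is negligible. For $z\in Z$, Proposition 1(ii) and (10) give

$$\int_{|x-z|\le J}|\hat p||p|\le C\sqrt{JM},\qquad \int_{J<|x-z|\le m}\frac{|\hat p|^2}{g}\le\frac{CJ^{1-r}}{\beta_z}\le CJ^r .$$

Cauchy–Schwarz now yields

$$\|p-v\|_g^2\le Cm^{19/20}\mathcal D+C(J^r+\sqrt{Jm})|Z|\le(C\epsilon^r+o(1))\,m\mathcal D .$$

For small $\epsilon$, (3) gives $\mathcal D\le C|Z|$.

For $z\in Z$, let $k(z)$ index the B-spline whose support begins at $z$. Its coefficient tends to infinity by (10), and it dominates $g$ on the first cell up to a constant. Lemma 1(d), (2), and (6) give

$$cm|Z|\le\sum_{z\in Z}d_{k(z)}=\sum_{z\in Z}e_{k(z)}\le(C\epsilon^r+o(1))\,m|Z| .$$

Choosing $\epsilon$ small forces $Z=\emptyset$. Then $\mathcal D=0$, so $g=\hat g$. Strict maximality follows from Proposition 1(v). ∎

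## 5. SPURIOUS MAXIMA ABOVE THE THRESHOLD

Call a local maximizer of $l$ over the whole sieve *spurious* if it vanishes at exactly one knot and has coefficients at most $m^r$.

**Theorem 2.** Let $r\ge2$, $Q\to\infty$, and $Q\le n/(\log n)^{3/2}$. There is a constant $C$, depending only on $f$ and $r$, with the following properties.

(i) For large $n$, with probability at least $\exp(-Cm^{1/r})$, both $\hat g$ and a spurious maximizer exist.

(ii) If $Q\ge Cn/(\log n)^r$, then with probability tending to one there are at least $n^{1/10}$ spurious maximizers.

Part (i) shows that the exponent $m^{1/r}$ in the failure probability of Theorem 1 is optimal.

### 5.1. Holes in the data

Let $W=C_1m^{1/r}$, where $C_1$ will be large. Fix a smooth even $\zeta$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and zero off $[-1,1]$. Put

$$\omega_\pm(x)=1_{\{\pm x>0\}}|x|^{-r}\big(\zeta(x/m)-\zeta(x)\big).$$

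The data have a *hole* at the knot $0$ if, for both signs,

$$\|\zeta S\|+\|(1-P)(\omega_\pm S)\|\le m^{-3r},\qquad \|\omega_\pm S\|^2\le CW^{1-2r},$$

$$cW^{1-r}\le\int|x|^r\omega_\pm^2|S|^2\le CW^{1-r}. \tag{11}$$

Holes at other knots are defined by translation.

**Lemma 3.** The constants in (11) can be chosen independently of $C_1$ so that, with probability at least $e^{-CW}$, all its inequalities hold with a factor of four to spare.

*Proof.* Define $B\succeq0$ by

$$S^\dagger BS=m^{7r}\Big(\|\zeta S\|^2+\sum_\pm\|(1-P)(\omega_\pm S)\|^2\Big)+\sum_\pm\int(W^{2r}+W^r|x|^r)\omega_\pm^2|S|^2 .$$

We show that $\log\det(I+CB)\le C'W$. The function $\log\det(I+\cdot)$ is subadditive on positive matrices, so the terms can be treated separately.

By Lemma 1(a), for $X\ge1$ and $T\ge2$,

$$\log\det\big(I+TK(1_{[-X,X]})\big)\le C(X+\log T)\log T .$$

The term containing $\zeta S$ thus contributes $O(\log^2m)$. Split the last term into dyadic scales $X$. For $X\le W$, take $T=C(W/X)^{2r}$. For $X>W$, use the trace bound $CX(W/X)^r$. Both sums are $O(W)$.

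The remaining terms are Hankel operators with smooth symbols, whose singular values decay rapidly (compare [5]). To quantify this, split $\omega_\pm$ into $O(\log m)$ smooth dyadic pieces $\omega_X$, and let $s\ge1$. Decay of Fourier coefficients shows that $(1-P)\omega_X$ has norm at most $C_Ns^{-N}$ on the part of $\mathcal P$ with times farther than $s/X$ from $\{0,1\}$. On the rest of $\mathcal P$, Lemma 1(a) bounds its norm by $Ce^{-s}$ on a subspace of codimension $Cs$. So the singular value of $(1-P)\omega_\pm P$ of index $Cs\log m$ is at most $C_Ns^{-N}\log m$, for every $N$. These terms contribute $m^{o(1)}$.

It follows that

$$\mathbb Ee^{-S^\dagger BS}=\det(I+K(f)B)^{-1}\ge e^{-C'W}.$$

Hence $S^\dagger BS\le2C'W$ with probability at least $\frac12e^{-C'W}$. This gives all the upper bounds in (11).

For a constant $C_2$, the energy of $S$ on each of $\pm[C_2W,2C_2W]$ is at least $cC_2W$, except with probability $4e^{-cC_2W}$. Taking $C_2$ large gives the lower bound. ∎

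### 5.2. A hole produces a local maximum

**Proposition 3.** If $C_1$ is large, then on the event of Proposition 1 with $J=m^{3/4}$, every hole yields a spurious maximizer vanishing at its knot.

*Proof.* Place the hole at $0$. For a small constant $c_1$, let $g$ maximize $l$ over the compact convex set

$$g(0)=0,\qquad g(z)\ge c_1\ \text{ at all other knots},\qquad 0\le a_k\le m^r .$$

Let $Z=\{0\}$ and $U=[-m,m]$. Let $k_\pm$ index the two B-splines whose supports end at $0$. On the two halves of $U$,

$$g=\beta_\pm|x|^r,\qquad \beta_\pm=a_{k_\pm}/(r!\,m^r)\ge cm^{-r}.$$

Lemma 1(c) gives $\|K^{-1}\|\le Cm^r$, where $K=K(g)$. The pair $(g,Z)$ is admissible with $c_0$ a fixed multiple of $c_1$. The spline $g_Z$ is feasible, so both conclusions of Proposition 2 hold.

*Decomposition of $p$.* With $H$ the two cells of $U$, put

$$u=(1-\eta*1_{[-2m,2m]})\hat u_i+\hat u_e-y_H' .$$

Then $u\perp\mathcal P$, its $L^2(U)$ norm is negligible, and $\|u-\hat u\|^2\le C\delta m$. Put

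$$\omega=\omega_+/\beta_++\omega_-/\beta_-,\qquad v_1=P(\omega S),\qquad y=p-v-v_1 .$$

Since $g\omega=\zeta(x/m)-\zeta(x)$, we have $Ky=P(F_0+F_1)$, where

$$F_0=\zeta S+g(\omega S-v_1)+1_U(u-gv),$$

$$F_1=\begin{cases}(1-\zeta(x/m))S&\text{on }U,\\ g(\rho\hat p-v)+u-\hat u&\text{off }U.\end{cases}$$

By (11), $\|F_0\|\le Cm^{-r}$. Thus $K^{-1}PF_0$ is bounded in both $\|\cdot\|$ and $\|\cdot\|_g$.

Let $\mathcal E=W^{1-r}/\min\beta_\pm$. By (2),

$$\|K^{-1}PF_1\|_g^2\le\int|F_1|^2/g\le Cm^{-1/20}(m\mathcal D+\mathcal E). \tag{12}$$

Also $\|v_1\|_g^2\le C(1+\mathcal E)$ by (11). Thus (3) gives $m\mathcal D\le C(m+\mathcal E)$, and so $\|y\|_g^2\le Cm^{-1/20}(m+\mathcal E)$.

*The size of $\beta_\pm$.* Let $k$ be the one of $k_\pm$ with the smaller coefficient. If $a_k=m^r$, then $\mathcal E\le C$. Otherwise $a_k$ can be increased, and (11) and Lemma 1(d) give

$$c\mathcal E-o(m+\mathcal E)\le e_k\le d_k\le Cm .$$

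In both cases $\mathcal E\le Cm$. Hence $\mathcal D\le C$, the right side of (12) is $O(m^{19/20})$, and

$$\int_{U^c}g|p-\rho\hat p|^2=o(m). \tag{13}$$

Both $a_{k_\pm}$ are now at least $c(m/W)^{r-1}\to\infty$, so either can be decreased. By Lemma 1(d), (6), (11), and (13),

$$cm\le d_{k_\pm}\le e_{k_\pm}\le CW^{1-r}/\beta_\pm+o(m).$$

Consequently

$$\beta_\pm\asymp\beta:=W^{1-r}/m, \tag{14}$$

with constants independent of $C_1$. In particular $a_{k_\pm}<m^r$.

*The auxiliary constraints are inactive.* Let $a_k$ be the largest coefficient among the B-splines vanishing on $U$. Its support contains a cell on which $g\le a_k$. If $a_k\ge1$, it can be decreased, so $cm\le d_k\le e_k$. Then (6) and (13) give $a_k\le Cc_1^{1-r}$. In this paragraph and the next, $c$ and $C$ do not depend on $c_1$.

Suppose $g(z)=c_1$ at some knot. Then $|z|>rm$, and the bound just proved shows that $g\le Cc_1$ on an interval of length $c_1m$ ending at $z$. Choose $k$ with $\psi_k(z)>0$. Its coefficient can be increased. By (13), Proposition 1(i), and Lemma 1(c),

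$$0\ge l'(g;\psi_k)\ge\int\psi_k\Big(\frac{\hat g}{g^2}-\frac Cg\Big)-o(m)\ge\frac{cm}{c_1}-Cm-o(m).$$

This is impossible for small $c_1$, which we now fix.

It remains to prove that $l'(g;\psi_k)<0$ whenever $\psi_k(0)>0$. This will suffice. Indeed, starting from any nearby point of the sieve, setting these coefficients to zero does not decrease $l$ and gives a feasible point.

*Distant data have little effect at the knot.* Let $\theta=m^{-39/40}$. We claim that

$$\int_{|x|\le m/8}|K^{-1}PF_1|^2\le\frac{C\theta}{\beta}\int\frac{|F_1|^2}{g}. \tag{15}$$

The proof compares an extremal function with a displaced copy of itself, an idea used by Savaré [6] for elliptic equations.

Let $\xi$ be supported in $[-m/8,m/8]$ with $\|\xi\|=1$, and let $\phi=K^{-1}P\xi$. The reproducing formula in Lemma 1(c), with (14) and $r\ge2$, gives

$$\int_{|x|\le m/2}(1+x^2)(|\phi|^2+|\phi'|^2)\le C\|\phi\|_g^2/\beta. \tag{16}$$

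Since $\|\phi\|_g^2=\langle\xi,\phi\rangle$, it follows that $\|\phi\|_g^2\le C/\beta$.

On the real line, let $\chi=\eta_{\theta/2,m/8}*1_{[-m/4,m/4]}$. Let $\phi_1$ be the periodization of

$$\chi(x)\,e^{i\pi\theta x}\,\phi((1-\theta)x).$$

Then $\phi_1\in\mathcal P$. The tails of $\chi$ outside $[-m/2,m/2]$, and $1-\chi$ on $[-m/8,m/8]$, contribute errors smaller than every power of $m$. Up to these errors, $\phi_1$ is supported in $[-m/2,m/2]$.

Homogeneity of $g$ on $U$ gives $\|\phi_1\|_g^2\le\|\phi\|_g^2+C\theta/\beta$. By (16), $|\langle\xi,\phi_1-\phi\rangle|\le C\theta/\beta$. Therefore

$$\|\phi_1-\phi\|_g^2=\|\phi_1\|_g^2-\|\phi\|_g^2-2\operatorname{Re}\langle\xi,\phi_1-\phi\rangle\le C\theta/\beta .$$

In particular $\int_{|x|>m/2}g|\phi|^2\le C\theta/\beta$. Now $F_1$ vanishes on $[-m/2,m/2]$, and $\langle K^{-1}PF_1,\xi\rangle=\langle F_1,\phi\rangle$. Cauchy–Schwarz and duality prove (15).

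*The sign of the derivative.* Let $\psi_k(0)>0$. By (12) and (15), $\int_{|x|\le m/8}|y|^2=o(1/\beta)$. By (11) and (14),

$$\|v_1\|^2\le CW^{1-2r}/\beta^2=CC_1^{-r}/\beta .$$

On $m/8\le|x|\le rm$ we have $g\ge c$, and the integral of $g|p|^2$ there is $O(m)=o(1/\beta)$. Hence

$$\int\psi_k|p|^2\le(CC_1^{-r}+o(1))/\beta .$$

On the other hand, $g\le C\beta|x|^r$ on the whole circle. Testing with a fixed periodized Schwartz function in $\mathcal P$ gives $\mathcal K_g\ge c/\beta$ on an interval of fixed length around $0$. So $\int\psi_k\mathcal K_g\ge c/\beta$, and the derivative is negative for large $C_1$. ∎

### 5.3. Counting holes

*Proof of Theorem 2.* Part (i) follows from Lemma 3 and Proposition 3, because $W=o(m^{3/4})$.

In part (ii), $m\le(\log n)^r/C$. We may therefore assume that the probability in Lemma 3 is at least $n^{-1/100}$.

The values $S(j)$ at the integers are the coordinates of $S$ in the orthonormal basis of Dirichlet kernels. Let $S_z$ retain the coordinates with $|j-z|\le n^{1/4}$. The integral of $|S-S_z|^2$ over $[z-m,z+m]$ has mean $O(mn^{-1/4})$. Except with probability $e^{-n^c}$, it is at most $n^{-1/5}$ for all knots $z$.

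The quantities in (11) depend only on the data in this interval, and $m$ is polylogarithmic. Hence $S_z$ satisfies (11) with a factor of two to spare with probability at least $\frac12n^{-1/100}$. Outside the exceptional event, this implies that $S$ has a hole at $z$.

There are of order $n^{3/4}$ knots with disjoint coordinate windows. The squared entries of the covariance matrix of $(S(j))$ sum to $O(n)$. Averaging over subsets, we can choose $\lceil n^{1/8}\rceil$ windows whose squared cross-covariances sum to $O(n^{-1/4})$. The covariance eigenvalues are bounded above and below. So the joint law of these windows has relative entropy $o(1)$ with respect to the product of its marginals, and the total variation distance is also $o(1)$.

Chebyshev's inequality under the product law now gives at least $n^{1/10}$ holes with probability tending to one. The maximizers supplied by Proposition 3 vanish at different knots, so they are distinct. ∎

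## 6. THE EM ALGORITHM

The complete data of [7] lead to the iteration

$$a_k\ \longmapsto\ a_k+\frac{a_k^2}{n}\,\frac{\partial l}{\partial a_k}. \tag{17}$$

The square is missing from the printed equation (18) of [7]. Let $\tau_r=\sum_{j\in\mathbb Z}\operatorname{sinc}^{2r+2}(j+\frac12)$, so that $\tau_2=2/15$ and $\tau_3=17/315$.

**Theorem 3.** Under the hypotheses of Theorem 1, the following statements hold with probability tending to one.

(i) From any positive initial coefficients, (17) converges either to $\hat g$ or to a point with a coefficient exceeding $A_n$. Its Jacobian at $\hat g$ has spectral radius $1-(\tau_r+o(1))/Q$.

(ii) Fix $C_0$, and suppose $Q\le cn^{1/(r+1)}$ with $c=c(f,r,C_0)$ small. Then $\hat g$ is the unique global maximizer over the whole sieve. It is the limit of (17) from every positive start with $l\ge-C_0n$.

The flat start $a_k=\|S\|^2/n$ qualifies in (ii) when $C_0$ is large. The sieve size recommended in [7], of order $n^{1/(2r+3)}$, lies in this range. Part (i) quantifies the slowing of EM with many variance components that was noted in [11].

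*Proof.* We first show that (17) almost surely has finitely many fixed points.

Every nonzero real spline $h$ has $\operatorname{rank}K(h)>Q$. Otherwise its Fourier coefficients $h_t$ agree, for $0\le t<n-Q$, with an exponential polynomial $\Pi(t)$ of order at most $Q$. The sequence $t^{r+1}h_t$ is $Q$-periodic. Its difference from $t^{r+1}\Pi(t)$ has order at most $(r+3)Q\le n-Q$, and therefore vanishes identically. Periodicity forces $\Pi=0$, and hence $h=0$.

Consider the data $S=K(g)p$ for which $K(h)p=0$ for some real spline $h$ of unit norm. They form a semialgebraic set of real dimension at most $(2Q-1)+2(n-Q-1)<2n$. Off its closure, the derivative of $\nabla l$ with respect to $S$ is surjective. By Sard's theorem, almost surely the critical points of $l$ on each open face of the sieve are nondegenerate. They form a discrete semialgebraic set, which is finite.

The rest of the convergence argument is standard [10,11]. Superlevel sets of $l$ are compact, and (17) preserves positivity and strictly increases $l$ away from fixed points. So all limit points are fixed, successive differences tend to zero, and the sequence converges. If the limit had $a_k=0$ and $\partial l/\partial a_k>0$, that coordinate would eventually increase, which is impossible. The limit is therefore stationary, and Theorem 1 applies.

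By Proposition 1(v), the Jacobian at $\hat g$ is similar to the symmetric matrix $I-(G+o(1))/Q$. The symbol of $G$ has its minimum $\tau_r$ at $\xi=1/2$ [3]. This proves (i).

For (ii), we may enlarge $C_0$ so that the flat start qualifies. Remez's inequality gives $K(\psi_k)\succeq e^{-n^2}I$. Given $g$, let $j=\lceil\log_2\max a_k\rceil$. Round each $\max(a_k,2^{j-2n^2})$ up to a power of two, obtaining $g'$. Then $K(g)\preceq K(g')\preceq3K(g)$, so $l(g')\ge l(g)-n\log3$. For each $j$ there are at most $e^n$ possible $g'$.

For a fixed $g'$ with $j\ge0$, Gaussian integration and Jensen's inequality give

$$\mathbb Ee^{l(g')/2}\le\det K(g'+c)^{-1/2}\le\exp\Big(-\frac12\int\log(g'+c)\Big)\le e^{Cn-cmj}.$$

Apply Markov's inequality and sum over $j\ge C'Q$. With probability tending to one, $l(g)\ge-C_0n$ implies $\max a_k\le e^{C'Q}$. This bound is at most $A_n$ when $Q\le cn^{1/(r+1)}$. It covers every global maximizer and the limit of every qualifying EM sequence, so all of them equal $\hat g$. ∎

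## 7. SUMMARY

We studied the exact likelihood of one Gaussian record over a periodic spline sieve of degree $r\ge2$. Among splines with coefficients at most $\exp(c(n/Q)^{1/r})$, the transition from one stationary point to many local maxima occurs at $Q\asymp n/(\log n)^r$. Below this threshold, a second such point has probability $\exp(-\Theta((n/Q)^{1/r}))$. For $Q\to\infty$ with $Q\le cn^{1/(r+1)}$, the EM algorithm computes the restricted ML estimate from a flat start.

We have not excluded stationary points with larger coefficients, nor proved that $\hat g$ is the global maximizer when $Q$ exceeds $cn^{1/(r+1)}$. Linear splines and sieves larger than $n/(\log n)^{3/2}$ are not covered.
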